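# A Least-Squares Proof of Second-Order Necessary Conditions for Convex-Valued Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Zheng's first- and second-order necessary conditions for a convex-valued differential inclusion with endpoint constraints, under a constraint qualification implied by Zheng's. It covers in full the bounded Lipschitz case and the unbounded case that is integrably sub-Lipschitzian in the large. For inclusions that are only sub-Lipschitzian along a Lipschitz optimal arc, we prove the first-order condition in full, and the second-order condition for first variations with square-integrable derivative. An example shows that the unrestricted second-order assertion published for this last case is false.

**Key Words.** Differential inclusion, Second-order necessary condition, Error bound, Hamiltonian inclusion.

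**AMS Classification.** 49K21, 49J52.

## 1. Introduction

We are concerned with the problem

$$
(P_D)\qquad \text{minimize } g(x(T))\quad\text{subject to}\quad x'(t)\in F(t,x(t))\ \text{a.e.},\quad x(0)\in C_0,\quad x(T)\in C_1,
$$

posed over *arcs*, that is, absolutely continuous functions $x:[0,T]\to\mathbb R^n$.

Zheng [12, Theorems 5 and 6] obtained necessary conditions of first and second order for $(P_D)$ by minimizing $g$ over the intersection of $C_1$ with the reachable set. Cernea [2] follows the same plan for inclusions with delay. Zheng estimates normals to the reachable set using the Hamiltonian necessary conditions, compactness of trajectories, and an auxiliary problem with an extra state. Tangents come from Filippov's theorem, and intersection rules for tangent sets [1] combine the two. Unbounded inclusions require in addition the Hamiltonian calculus of Loewen and Rockafellar [9].

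The proof below uses none of these results. We measure the failure of an arc to be admissible by one least-squares residual $\rho$, and show that the distance to the admissible arcs is $O(\rho)$. If it were not, the normalized residuals of suitable arcs would converge to an adjoint arc that the constraint qualification forbids. The necessary conditions then follow by substituting $\bar x+hy+h^2z$.

Several ingredients have precedents. Clarke [3, Chapter 3] combines Ekeland's principle with a penalty on the distance to the velocity set. Our use of that principle is Ioffe's optimality alternative, which Ioffe also applies to second-order conditions for control systems [8]. Integral norms of the residual serve as exact penalties for free-endpoint inclusions in [4] and [6]. Theorem 1 is an elementary instance of the passage from Euler–Lagrange to Hamiltonian inclusions studied in [7] and [10], and the truncation in Section 7 comes from [9]. Our contribution is to combine these ideas in a weighted Hilbert space, where each step has a short direct proof.

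Sections 4–6 prove Zheng's Theorem 5. Section 7 proves Zheng's Theorem 6, with a square-integrability restriction on the second-order assertion in one of its two cases. Section 8 shows that this assertion fails if the restriction is dropped.

## 2. Background Material

We write $B$ for the closed unit ball and $d(\cdot,S)$ for the distance to $S$. For a closed set $S$, the limiting normal cone $LN_S(s)$ consists of the limits of vectors $\lambda_j(u_j-s_j)$, where $\lambda_j\ge0$, $s_j$ is a point of $S$ nearest to $u_j$, and $s_j\to s$. Its closed convex hull is the Clarke normal cone. For a function $\varphi$ finite at $a$, the Clarke subgradient set $\partial\varphi(a)$ consists of those $\zeta$ for which $(\zeta,-1)$ is a Clarke normal to the closure of the epigraph at $(a,\varphi(a))$. It is closed and convex.

With $h\downarrow0$, the tangent sets of first and second order are

$$
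D_S(s)=\{y: d(s+hy,S)=o(h)\},\qquad D^2_S(s,y)=\{z: d(s+hy+h^2z,S)=o(h^2)\}.
$$

For $g$ Lipschitz near $x$, put

$$
Dg(x,y)=\liminf_{h\downarrow0}\frac{g(x+hy)-g(x)}h,
$$

$$
D^2g(x,y,z)=\liminf_{h\downarrow0}\frac{g(x+hy+h^2z)-g(x)-hDg(x,y)}{h^2}.
$$

These agree with the lower derivatives in [12], because $g$ is Lipschitz.

Besides standard real analysis, we use three facts.

**(A)** (Ekeland [5].) Let $\rho\ge0$ be continuous on a closed subset $M$ of a Banach space, and let $w\in M$ and $\lambda>0$. Then some $x\in M$ satisfies $\lambda\|x-w\|\le\rho(w)$ and minimizes $\rho+\lambda\|\cdot-x\|$ on $M$.

**(B)** (A consequence of Rademacher's theorem; see [3, Theorem 2.5.1].) If $\varphi$ is Lipschitz near $x\in\mathbb R^n$, then

$$
\limsup_{s\downarrow0}\frac{\varphi(x+se)-\varphi(x)}s\le\limsup_{u\to x}\,\langle\nabla\varphi(u),e\rangle,
$$

where $u$ runs through the points of differentiability.

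**(C)** (Limits of Fréchet normals are limiting normals; see [11, Chapter 6].) Suppose that $a_j\to a$ and $\varphi(a_j)\to\varphi(a)\in\mathbb R$. Let $\varphi_j\le\varphi$ near $a_j$, with equality at $a_j$. If $\varphi_j$ is differentiable at $a_j$ and $\nabla\varphi_j(a_j)\to\zeta$, then $\zeta\in\partial\varphi(a)$.

## 3. Hypotheses

An arc is *admissible* if it satisfies the constraints of $(P_D)$. We fix a local solution $\bar x$: an admissible arc that is optimal among those with graph in some relatively open set $\Omega\subseteq[0,T]\times\mathbb R^n$ containing the graph of $\bar x$. The hypotheses are numbered as in [12].

**(H1)** On $\Omega$, the values of $F$ are nonempty, compact and convex. For some integrable $k$ we have $F(t,x)\subseteq k(t)B$ and $F(t,x)\subseteq F(t,u)+k(t)|x-u|B$.

**(H2)** $F$ is Lebesgue $\times$ Borel measurable.

**(H3)** For each arc $y$ with $(y,y')\in D_{\operatorname{gph}F(t,\cdot)}(\bar x,\bar x')$ a.e., there are $h_0>0$ and an integrable $k_0$ such that

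$$
d\big(\bar x'+hy',F(t,\bar x+hy)\big)\le h^2k_0(t)\quad\text{a.e.},\qquad 0<h\le h_0. \tag{1}
$$

**(H4)** $C_0$ and $C_1$ are closed.

**(H5)** $g$ is Lipschitz near $\bar x(T)$.

**(H6)** On $\Omega$, the values of $F$ are nonempty, closed and convex, and the inclusion

$$
F(t,x)\cap\lambda B\subseteq F(t,u)+(\alpha(t)+\beta\lambda)|x-u|B \tag{2}
$$

holds in one of the following senses.

- **(a)** (*Sub-Lipschitzian case.*) The arc $\bar x$ is Lipschitz. For each $\lambda\ge0$, each point of its graph has a neighborhood on which (2) holds with a constant $\alpha\geq0$ and $\beta=0$.
- **(b)** (*Integrably sub-Lipschitzian in the large.*) Each point of the graph of $\bar x$ has a neighborhood on which (2) holds for all $\lambda\ge0$, with one integrable $\alpha\ge0$ and one constant $\beta\ge0$.

Note that (H1) implies (H6)(b). **We assume (H2) and (H4)–(H6) throughout**, and (H1) or (H3) only where stated.

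Let $H(t,x,p)=\sup\{\langle p,v\rangle:v\in F(t,x)\}$. With $\partial H$ taken in $(x,p)$, define

$$
Q=\{p(T):\ p\text{ is an arc},\ (-p',\bar x')\in\partial H(t,\bar x,p)\text{ a.e.},\ p(0)\in LN_{C_0}(\bar x(0))\}.
$$

Our constraint qualification is

$$
Q\cap\big(-LN_{C_1}(\bar x(T))\big)\subseteq\{0\}. \tag{CQ}
$$

The qualification in [12] is this condition with both sets enlarged, so it implies (CQ).

The following notion lets us treat bounded and unbounded inclusions together.

**Definition.** A *Lipschitz part* of $F$ is a measurable multifunction $G\subseteq F$ with nonempty compact convex values, defined on a tube $\{|x-\bar x(t)|<\varepsilon\}\subseteq\Omega$, such that for some integrable $k$ and almost every $t$:

- **(G1)** $G(t,x)\subseteq G(t,u)+k(t)|x-u|B$ on the tube;
- **(G2)** the graphs of $G(t,\cdot)$ and $F(t,\cdot)$ coincide near $(\bar x(t),\bar x'(t))$.

Under (H1) we simply take $G=F$. In Sections 4 and 5, $G$ is any Lipschitz part of $F$.

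## 4. Subgradients of the Hamiltonian

Let $v-r(t,x,v)$ be the point of $G(t,x)$ nearest to $v$, and put

$$
f(t,x,v)=\tfrac12|r(t,x,v)|^2,\qquad f^+(t,x,v;e)=\limsup_{s\downarrow0}\frac{f(t,x+se,v)-f(t,x,v)}s .
$$

These functions are measurable in $t$. By (G1) and the uniqueness of nearest points, $r$ is continuous in $(x,v)$. Since $|r|$ is $k(t)$-Lipschitz in $x$, the function $f^+(t,x,v;\cdot)$ is positively homogeneous and Lipschitz with constant $k(t)|r(t,x,v)|$.

In this section we fix a time $t$ at which (G1), (G2) and $\bar x'(t)\in F(t,\bar x(t))$ hold. We suppress $t$ and write $\bar v=\bar x'(t)$.

**Theorem 1.** *Suppose that $(x_j,v_j)\to(\bar x,\bar v)$, that $\mu_j>0$, and that $r(x_j,v_j)/\mu_j\to p$. If*

$$
\langle q,e\rangle\le\limsup_j f^+(x_j,v_j;e)/\mu_j\qquad\text{for all }e\in\mathbb R^n,
$$

*then $(-q,\bar v)\in\partial H(\bar x,p)$.*

**Proof.** Fix $e$. We shall find $q^*$ with $(-q^*,\bar v)\in\partial H(\bar x,p)$ and $\langle q^*,e\rangle\ge\langle q,e\rangle$. Since $\partial H(\bar x,p)$ is closed and convex, the theorem then follows by separation.

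By (B) and the continuity of $r$, there are points $u_j\to\bar x$ at which $f(\cdot,v_j)$ is differentiable and such that the vectors

$$
p_j=r(u_j,v_j)/\mu_j,\qquad q_j=\nabla_xf(u_j,v_j)/\mu_j
$$

satisfy $p_j\to p$ and $\limsup\langle q_j,e\rangle\ge\langle q,e\rangle$. As $|q_j|\le k|p_j|$, along a subsequence we have $q_j\to q^*$ with $\langle q^*,e\rangle\ge\langle q,e\rangle$.

Because $v_j-r(x,v_j)\in F(x)$, for all $x$ near $\bar x$ and all $\eta$ we have

$$
H(x,\eta)\ \ge\ \langle\eta,v_j-r(x,v_j)\rangle\ \ge\ \langle\eta,v_j\rangle-\frac{\mu_j}2|\eta|^2-\frac{f(x,v_j)}{\mu_j}. \tag{3}
$$

At $(x,\eta)=(u_j,p_j)$ the second inequality is an equality, and for large $j$ so is the first. Indeed, the nearest point $\pi_j=v_j-r(u_j,v_j)$ maximizes $\langle p_j,\cdot\rangle$ on $G(u_j)$, and $\pi_j\to\bar v$. By (G2) it is a local maximizer on the convex set $F(u_j)$, hence a global one.

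The right side of (3) is differentiable at $(u_j,p_j)$, with gradient $(-q_j,\pi_j)\to(-q^*,\bar v)$. Moreover $H(u_j,p_j)=\langle p_j,\pi_j\rangle\to\langle p,\bar v\rangle$. This limit equals $H(\bar x,p)$: by (H6) each $v\in F(\bar x)$ is a limit of points of $F(u_j)$, so $\langle p,v\rangle\le\lim H(u_j,p_j)$. Now (C) gives $(-q^*,\bar v)\in\partial H(\bar x,p)$. $\square$

## 5. The Distance to the Admissible Arcs

Take any integrable $k\ge1+|\bar x'|$ for which (G1) holds. Let $X$ be the Hilbert space of arcs with

$$
\|x\|^2=|x(0)|^2+\int_0^T\frac{|x'|^2}k\,dt<\infty .
$$

It contains every arc with $|x'|\le Ck$ for a constant $C$. By the Cauchy–Schwarz inequality, $\|x\|_\infty$ is at most a constant times $\|x\|$.

Let $M$ be a closed ball about $\bar x$ in $X$ whose members lie in the tube of $G$. Define $\rho\geq0$ on $M$ by

$$
\rho(x)^2=d(x(0),C_0)^2+d(x(T),C_1)^2+\int_0^T\frac{d(x',G(t,x))^2}k\,dt .
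$$

By (G1) and the triangle inequality, $\rho$ is Lipschitz. Its zero set $Z$ contains $\bar x$ and consists of admissible arcs with graph in $\Omega$.

**Theorem 2.** *If (CQ) holds, there is a constant $K$ such that $d(w,Z)\le K\rho(w)$ for all $w$ near $\bar x$ in $X$.*

**Proof.** Otherwise there are $w_j\to\bar x$ with $j\rho(w_j)<d(w_j,Z)$. By (A) we obtain $x_j$ minimizing $\rho+j^{-1}\|\cdot-x_j\|$ on $M$, with

$$
\|x_j-w_j\|\le j\rho(w_j)<d(w_j,Z)\le\|w_j-\bar x\|.
$$

Hence $\rho_j:=\rho(x_j)>0$ and $x_j\to\bar x$. We may assume that each $x_j$ is interior to $M$.

*Step 1: differentiation.* Choose points $c_j^0\in C_0$ and $c_j^1\in C_1$ nearest to $x_j(0)$ and $x_j(T)$, and set

$$
a_j=\frac{x_j(0)-c^0_j}{\rho_j},\quad b_j=\frac{x_j(T)-c^1_j}{\rho_j},\quad p_j=\frac{r(t,x_j,x_j')}{k\rho_j},\quad \sigma_j(t,e)=\frac{f^+(t,x_j,x_j';e)}{k\rho_j}.
$$

Then $|\sigma_j(t,e)|\le k|p_j||e|$, and

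$$
|a_j|^2+|b_j|^2+\int_0^Tk|p_j|^2\,dt=1. \tag{4}
$$

For $\xi\in X$, consider the upper right derivative of $\frac12\rho(x_j+s\xi)^2$ at $s=0$. By minimality it is at least $-\rho_j\|\xi\|/j$. To bound it above, estimate the endpoint distances by the distances to $c_j^0$ and $c_j^1$, and use

$$
\begin{aligned}
f(t,x_j+s\xi,x_j'+s\xi')&\le\tfrac12|r(t,x_j+s\xi,x_j')+s\xi'|^2\\
&=f(t,x_j+s\xi,x_j')+s\langle r(t,x_j+s\xi,x_j'),\xi'\rangle+\tfrac12s^2|\xi'|^2 .
\end{aligned}
$$

For small $s$, the difference quotients of $f/k$ are bounded by the integrable function $(|r(t,x_j,x'_j)|+\omega)\omega/k$, where $\omega=k|\xi|+|\xi'|$. Fatou's lemma and division by $\rho_j$ give

$$
-\frac{\|\xi\|}j\le\langle a_j,\xi(0)\rangle+\langle b_j,\xi(T)\rangle+\int_0^T\big[\langle p_j,\xi'\rangle+\sigma_j(t,\xi)\big]dt. \tag{5}
$$

*Step 2: convergence.* By (4), along a subsequence,

$$
a_j\to a\in LN_{C_0}(\bar x(0)),\qquad b_j\to b\in LN_{C_1}(\bar x(T)),
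$$

and $p_j\to p$ weakly in $L^2(k\,dt)$. As in the usual verification of a Palais–Smale condition, test (5) with

$$
\xi_j(t)=\int_0^tk\,(p-p_j)\,ds .
$$

These arcs are bounded in $X$, hence uniformly bounded, and they tend to $0$ pointwise. Thus $\int k|p_j||\xi_j|\le(\int k|\xi_j|^2)^{1/2}\to0$, and (5) yields $\limsup\int k\langle p_j,p_j-p\rangle\le0$. Since also $\int k\langle p,p_j-p\rangle\to0$, the convergence $p_j\to p$ is strong. In particular, $(a,b,p)$ satisfies (4).

Along a further subsequence, $p_j\to p$ and $x_j'\to\bar x'$ almost everywhere, and $\sup_j|p_j|\in L^2(k\,dt)$. The function $\sigma(t,e)=\limsup_j\sigma_j(t,e)$ is positively homogeneous and $k|p|$-Lipschitz in $e$. Applying Fatou's lemma to (5), we get

$$
0\le\langle a,\xi(0)\rangle+\langle b,\xi(T)\rangle+\int_0^T\big[\langle p,\xi'\rangle+\sigma(t,\xi)\big]dt,\qquad\xi\in X. \tag{6}
$$

*Step 3: the adjoint arc.* For smooth $\xi$ vanishing at both ends, (6) applied to $\pm\xi$ gives $|\int\langle p,\xi'\rangle|\le\int k|p||\xi|$. The distributional derivative of $p$ is therefore a function bounded by the integrable function $k|p|$. So we may take $p$ to be an arc with $|p'|\le k|p|$.

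Now put $\xi=\theta e$ in (6), with $\theta\ge0$ smooth, and integrate by parts:

$$
0\le\theta(0)\langle a-p(0),e\rangle+\theta(T)\langle b+p(T),e\rangle+\int_0^T\theta\,\big[\sigma(t,e)-\langle p',e\rangle\big]dt .
$$

The right side defines a nonnegative measure, so its two atoms and its density are nonnegative. Letting $e$ range over a countable dense set and using continuity in $e$, we find that $p(0)=a$, that $p(T)=-b$, and that for almost every $t$

$$
\langle p'(t),e\rangle\le\sigma(t,e)\qquad\text{for all }e.
$$

Theorem 1, with $\mu_j=k(t)\rho_j$, gives $(-p',\bar x')\in\partial H(t,\bar x,p)$ a.e. Hence $p(T)\in Q$, and (CQ) forces $p(T)=0$. By Gronwall's inequality $p\equiv0$, so $a=b=0$. This contradicts (4) for $(a,b,p)$. $\square$

## 6. Necessary Conditions for $(P_D)$

A *first variation* is an arc $y$ with

$$
(y,y')\in D_{\operatorname{gph}F(t,\cdot)}(\bar x,\bar x')\ \text{a.e.},\qquad y(0)\in D_{C_0}(\bar x(0)),\qquad y(T)\in D_{C_1}(\bar x(T)).
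$$

A *second variation along $y$* is an arc $z$ with

$$
(z,z')\in D^2_{\operatorname{gph}F(t,\cdot)}\big((\bar x,\bar x'),(y,y')\big)\ \text{a.e.},
$$

$$
z(0)\in D^2_{C_0}(\bar x(0),y(0)),\qquad z(T)\in D^2_{C_1}(\bar x(T),y(T)).
$$

Their terminal values form the sets written $r_1(T)\cap D_{C_1}$ and $r_2(T)\cap D^2_{C_1}$ in [12]. The next result therefore contains [12, Theorem 5].

**Theorem 3.** *Let $\bar x$ be a local solution of $(P_D)$, and assume (H1)–(H5) and (CQ). Then every first variation $y$ has the following properties.*

*(i) $Dg(\bar x(T),y(T))\ge0$.*

*(ii) If $Dg(\bar x(T),y(T))=0$, then $D^2g(\bar x(T),y(T),z(T))\ge0$ for every second variation $z$ along $y$.*

**Proof.** Take $G=F$. Of (H1) and (H3) we use only that $G$ is a Lipschitz part of $F$ and, in (ii), that the given $y$ satisfies (1) with $G$ in place of $F$.

In (i) put $\nu=1$, $z=0$ and $k_0=0$. In (ii) put $\nu=2$. Enlarge $k$ so that $k\ge1+|\bar x'|+|y'|+|z'|+k_0$, and form $X$ and $\rho$ with this weight. Then $y,z\in X$. Since $g(x(T))\ge g(\bar x(T))$ for $x\in Z$, Theorem 2 and (H5) give a constant $K'$ with

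$$
g(w(T))-g(\bar x(T))\ge-K'\rho(w)\qquad\text{for all }w\text{ near }\bar x\text{ in }X.
$$

It therefore suffices to show that $w_h=\bar x+hy+h^2z$ satisfies $\rho(w_h)=o(h^\nu)$.

The two endpoint distances are $o(h^\nu)$ by definition. Let $\delta_h(t)=d(w_h',G(t,w_h))$. For almost every $t$, the point $(w_h(t),w_h'(t))$ is within $o(h^\nu)$ of the graph of $F(t,\cdot)$, so (G2) and (G1) give $\delta_h(t)=o(h^\nu)$. Furthermore, (G1) and (1) give

$$
\delta_h\le h(|y'|+k|y|)\quad\text{in (i)},\qquad \delta_h\le h^2(k_0+|z'|+k|z|)\quad\text{in (ii)}.
$$

In both cases $\delta_h\le Ch^\nu k$ for a constant $C$. By dominated convergence, $\int\delta_h^2/k=o(h^{2\nu})$. $\square$

## 7. Unbounded Differential Inclusions

To remove (H1), we only need to construct a Lipschitz part of $F$ that inherits (1).

**Theorem 4.** *Let $\bar x$ be a local solution of $(P_D)$, assume (H2), (H4)–(H6) and (CQ), and let $y$ be a first variation. Then conclusion (i) of Theorem 3 holds. If (H3) is also assumed, conclusion (ii) holds in case (H6)(b), and it holds in case (H6)(a) provided $y'\in L^2$.*

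**Proof.** By compactness of the graph of $\bar x$, inclusion (2) holds with a single pair $\alpha,\beta$ on a tube in $\Omega$ of some radius $\varepsilon\le1$.

- In case (b) it holds for all $\lambda$. We put $R=1+\alpha+\beta|\bar x'|+|y'|$.
- In case (a) it holds for $\lambda\le\|\bar x'\|_\infty+2$, with $\alpha$ constant and $\beta=0$. We put $R=1$ and decrease $\varepsilon$ so that $\alpha\varepsilon\le1$.

In both cases, applying (2) to $\bar x'\in F(t,\bar x)$ shows that on the tube

$$
d(\bar x'(t),F(t,x))\le R(t). \tag{7}
$$

Define

$$
G(t,x)=F(t,x)\cap(\bar x'(t)+2R(t)B).
$$

This multifunction is measurable, has nonempty compact convex values, and satisfies (G2).

To check (G1), let $v\in G(t,x)$ and put $\delta=\ell|x-u|$, where $\ell=\alpha+\beta(|\bar x'|+2R)$ is integrable. By (2) and (7), there are $w,c\in F(t,u)$ with $|w-v|\le\delta$ and $|c-\bar x'|\le R$. The point $w^*=(Rw+\delta c)/(R+\delta)$ belongs to $F(t,u)$, and

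$$
|w^*-\bar x'|\le\frac{R(2R+\delta)+\delta R}{R+\delta}=2R,\qquad |w^*-v|\le\frac{R\delta+3R\delta}{R+\delta}\le4\delta .
$$

So (G1) holds with $k=4\ell$, and the proof of Theorem 3 gives (i).

For (ii), let $h$ be so small that (1) holds and $\bar x+hy$ lies in the tube. Projection onto a closed convex set is nonexpansive. Hence at times when $h|y'|\le R$, (7) shows that the point of $F(t,\bar x+hy)$ nearest to $\bar x'+hy'$ belongs to $G(t,\bar x+hy)$. At all other times, (7) bounds the distance from $\bar x'+hy'$ to $G(t,\bar x+hy)$ by $R+h|y'|\le2h^2|y'|^2/R$. Thus

$$
d\big(\bar x'+hy',G(t,\bar x+hy)\big)\le h^2\big(k_0+2|y'|^2/R\big).
$$

The function $|y'|^2/R$ is integrable: in case (b) because $R\ge|y'|$, and in case (a) by assumption. So $G$ satisfies (1) with a larger $k_0$, and the proof of Theorem 3 gives (ii). $\square$

## 8. A Counterexample in the Sub-Lipschitzian Case

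Theorem 6 of [12] asserts (ii) in case (H6)(a) with no condition on $y'$. Its proof applies the bounded theorem to a truncation of $F$, but a truncation need not inherit (H3). The following example shows that the assertion itself fails.

Take $T=1$ and $n=4$. Let $E$ be the union of the intervals $I_i=[2^{-i},2^{-i}+2^{-10i}]$, $i\ge1$. Let $\psi$ be the scalar arc with $\psi(0)=0$, with $\psi'=2^{9i+1}$ on $I_i$, and with $\psi'=0$ off $E$. For $t\in[2^{-i},2^{-i+1}]$ we have $\psi(t)\ge2^{-i+1}$ and $\operatorname{meas}(E\cap[0,t])\le2^{1-10i}$. Hence

$$
t\le\psi(t)\le2,\qquad \operatorname{meas}(E\cap[0,t])\le t^9\qquad(0\le t\le1). \tag{8}
$$

Put $m(x)=\max\{0,\ x_2^2-|x_3-x_2^2|\}$, let $\chi_E$ be the characteristic function of $E$, and define

$$
F(t,x)=\big\{\big(u\chi_E(t),\,0,\,0,\,|x_1-\psi(t)x_2|\big):\ u\in\mathbb R,\ m(x)|u|\le1\big\},
$$

$$
C_0=\{(0,s,s^2,0):s\in\mathbb R\},\qquad C_1=\mathbb R^4,\qquad g(x)=x_4-x_3,\qquad\bar x\equiv0.
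$$

*The hypotheses hold.* Conditions (H2), (H4) and (H5) are clear. Given $\lambda$, every $u$ with $|u|\le\lambda$ is allowed when $x$ is small, so (H6)(a) holds with $\alpha=3$.

An arc $y$ as in (H3) has $y_2$ and $y_3$ constant, $y_1'=0$ off $E$, and $y_4'=|y_1-\psi y_2|$. Now $m(hy)>0$ only if $0<y_3<2hy_2^2$, which fails for small $h$. So (H3) holds with $k_0=0$ for every such $y$.

All normal cones to $C_1$ are $\{0\}$. Also $0\in Q$, by (C) and the inequality $H(t,x,p)\ge-3|x||p|$. Thus the constraint qualification holds, both in our form and in that of [12].

*The arc $\bar x$ is a local solution.* An admissible arc has $x_2\equiv s$ and $x_3\equiv s^2$, so $m(x)=s^2$ and the cost is $x_4(1)-s^2$. This is nonnegative if $s=0$. If $0<|s|\le1/103$, then (8) gives $|x_1(t)|\le t^9/s^2$, and

$$
x_4(1)\ge\int_0^{2\sqrt{|s|}}\Big(|s|t-\frac{t^9}{s^2}\Big)dt=2s^2-\frac{1024}{10}|s|^3\ge s^2 .
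$$

*Conclusion (ii) fails.* Take $y=(\psi,1,0,0)$ and $z=(0,0,1,0)$. The arc $hy+h^2z$ starts in $C_0$, and it satisfies the inclusion at time $t$ as soon as $h^3\psi'(t)\le1$. So $y$ is a first variation and $z$ is a second variation along $y$. However,

$$
Dg(0,y(1))=0,\qquad D^2g(0,y(1),z(1))=-1 .
$$

Here $y'\notin L^2$, so the extra assumption in Theorem 4 cannot simply be omitted.

## References

1. J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.
2. A. Cernea, Some second-order necessary conditions for differential-difference inclusion problems, workshop abstract, 2006.
3. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
4. M. V. Dolgopolik and A. V. Fominyh, Exact penalty functions for optimal control problems I: Main theorem and free-endpoint problems, arXiv:1903.00236, 2019.
5. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974), 324–353.
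6. A. V. Fominyh, V. V. Karelin and L. N. Polyakova, Differential inclusions and exact penalties, *Electron. J. Differential Equations* 2015, No. 309, 1–13.
7. A. D. Ioffe, Euler–Lagrange and Hamiltonian formalisms in dynamic optimization, *Trans. Amer. Math. Soc.* 349 (1997), 2871–2900.
8. A. D. Ioffe, Towards the theory of strong minimum. A view from variational analysis, arXiv:1904.10647, 2019.
9. P. D. Loewen and R. T. Rockafellar, Optimal control of unbounded differential inclusions, *SIAM J. Control Optim.* 32 (1994), 442–470.
10. R. T. Rockafellar, Equivalent subgradient versions of Hamiltonian and Euler–Lagrange equations in variational analysis, *SIAM J. Control Optim.* 34 (1996), 1300–1314.
11. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
12. H. Zheng, Second-order necessary conditions for differential inclusion problems, *Appl. Math. Optim.* 30 (1994), 1–14.
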